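# The cost of quantile oriented sensitivity analysis of all orders with dependent inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A model with $p$ inputs has $2^p$ Quantile Oriented Sensitivity Analysis (QOSA) indices at each quantile level, and no ANOVA decomposition ties them together. We determine, up to constants in the exponent, how many model runs are needed to estimate all of them when the inputs are dependent. Dependence is measured by the constant $\kappa$ in an Efron–Stein inequality, and the model is only assumed square integrable. For $\kappa\ge2$, the minimax number of runs at accuracy $\varepsilon$ is
$$\exp\big(\Theta(\min\{p,\ \sqrt{\kappa p}\,\ln(1/\varepsilon)\})\big).$$
The upper bound is reached by a single design, drawn in advance and then projected on each group of inputs. The lower bound holds for all sequential designs, even if one only asks for the largest index among groups of a given size. We also prove that QOSA indices have an approximate decomposition into interactions of order $O(\sqrt{\kappa p})$, and that this order is optimal.

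**Key words:** Quantile Oriented Sensitivity Analysis, dependent inputs, higher order indices, design of experiments, minimax lower bound.

## 1 Introduction

Global sensitivity analysis asks which inputs of a numerical model, alone or in groups, drive its output. Its cost is usually counted in model runs. For Sobol' indices with independent inputs, the ANOVA decomposition allows runs to be shared between indices (Saltelli (2002); Owen (2013)). This tool is lost twice over when the quantity of interest is a quantile and the inputs are dependent.

QOSA indices were introduced in Fort et al. (2016). Estimators of first-order indices were studied in Maume-Deschamps and Niang (2018) and Elie-Dit-Cosaque and Maume-Deschamps (2024). Wang, Maume-Deschamps and Prieur (2024) point to dependence and dimension as the two weaknesses of these methods. They grow one random forest, project it on each group of inputs, and prove consistency in fixed dimension. They also note the absence of an ANOVA-like decomposition. Their work raises a quantitative question: how large must one experiment be if it is to serve all $2^p$ groups?

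The closest answers come from property testing. For independent uniform bits and a binary output, finding the largest median-oriented index among groups of size $d$ is the problem of tolerant junta testing. Nadimpalli and Patel (2024) show that non-sequential designs need $\exp(\tilde\Theta(\sqrt{d\ln(1/\varepsilon)}))$ runs, where the tilde hides logarithms. Chen, Patel and Servedio (2025) reduce this to $\exp(\tilde O(d^{1/3}))$ at fixed accuracy with a sequential design. The sequential lower bounds of Chen and Patel (2023) and Tal and Yuan (2026) have the much smaller form $d^{\Omega(\ln(1/\varepsilon))}$.

Here we answer the question for dependent inputs with a known law, with matching bounds for sequential designs (Theorem 2.2). For a bounded dependence constant $\kappa\ge2$ and fixed accuracy, the cost is $e^{\Theta(\sqrt p)}$. In contrast with the case of uniform bits, sequential designs do not improve the order of the exponent.

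There are three ingredients.

- The upper bound extrapolates conditional distributions from short Gibbs trajectories. The principle of reusing local evaluations through a flat polynomial is due to Nadimpalli and Patel (2024), after Linial and Nisan (1990). We replace their Fourier expansion by a spectral gap and Chebyshev acceleration (Golub and Varga (1961)).
- The main new step is a weakly dependent Gaussian law whose conditional variances encode an arbitrary sign pattern on $e^{c\min\{p,\sqrt{\kappa p}\}}$ groups. It uses a weighted lattice of subsets, in the spirit of the learning graphs of Belovs (2012).
- One influential group is then hidden by an orthogonality argument, as in statistical query lower bounds (Blum et al. (1994)).

Section 2 gives the framework and the main theorem. Section 3 builds the design and proves the upper bound, and Section 4 proves the lower bound. Section 5 treats the approximate decomposition. Technical proofs are gathered in Appendix A.

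## 2 General framework and tools

This section defines the indices, the measure of dependence and the cost.

### 2.1 QOSA indices of any order

Let $X=(X_1,\dots,X_p)$ have law $\mu$, each input being a scalar or a vector, and let $Y=m(X)$ be real. Write $[p]=\{1,\dots,p\}$ and $\psi_\alpha(y,\theta)=(y-\theta)(\alpha-\mathbb I_{\{y\le\theta\}})$. For $U\subseteq[p]$ and $\alpha\in(0,1)$, set
$$O_U^\alpha=\mathbb E\Big[\min_\theta\mathbb E[\psi_\alpha(Y,\theta)\mid X_U]\Big],\qquad S_U^\alpha=1-O_U^\alpha/O_\emptyset^\alpha .$$
These definitions apply to any integrable $Y$ defined jointly with $X$.

Let $F_U(y)=\mathbb P(Y\le y\mid X_U)$. The conditional loss at $\theta$ equals $(1-\alpha)\int_{-\infty}^\theta F_U+\alpha\int_\theta^\infty(1-F_U)$. A conditional quantile selects the smaller integrand at every $y$. Hence
$$O_U^\alpha=\int_{\mathbb R}\mathbb E[\tau_\alpha(F_U(y))]\,dy,\qquad \tau_\alpha(t)=\big(\min\{(1-\alpha)t,\ \alpha(1-t)\}\big)_+ .\tag{2.1}$$
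The function $\tau_\alpha$ takes values in $[0,1/4]$ and is 1-Lipschitz in $t$ and in $\alpha$. If $\mathbb EY^2\le1$, then for $R>0$,
$$\int_{|y|>R}\mathbb E[\tau_\alpha(F_U(y))]\,dy\le\mathbb E(|Y|-R)_+\le\frac1{4R}.\tag{2.2}$$

Two further facts will be used. Replacing $Y$ by $Y'$ changes $O_U^\alpha$ by at most $\mathbb E|Y-Y'|$. If $Y$ given $X_U$ is Gaussian with constant variance $s^2$, then $O_U^\alpha=\varphi_\alpha s$, where $\varphi_\alpha$ is the standard normal density at its $\alpha$-quantile.

### 2.2 Dependent inputs

On $L^2(\mu)$, consider the orthogonal projections $P_Ug=\mathbb E[g(X)\mid X_U]$ and $E_j=P_{[p]\setminus\{j\}}$. Let $\kappa\ge1$.

**Assumption 1.** *For all $U\subseteq[p]$ and $g\in L^2(\mu)$,*
$$\|g-P_Ug\|^2\le\kappa\sum_{j\notin U}\|g-E_jg\|^2 .$$

In words, the total Sobol' index of a group is at most $\kappa$ times the sum of the total indices of its members. This is also called approximate tensorization of variance. For independent inputs it holds with $\kappa=1$ (Efron and Stein (1981)). The next lemma gives two standard dependent examples; see Amit (1996) for the second. A proof is included in Appendix A.

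**Lemma 2.1.** *Assumption 1 holds in each of the following cases.*

*(i) The law $\mu$ has a density with values in $[a,\kappa a]$, for some $a>0$, with respect to a product probability measure.*

*(ii) The law $\mu$ is Gaussian with precision matrix $Q\succeq Q^\circ/\kappa$, where $Q^\circ$ is the block diagonal matrix with blocks $Q_{11},\dots,Q_{pp}$.*

For instance, Gaussian inputs with correlations $\rho^{|i-j|}$ satisfy (ii) with $\kappa=(1+\rho^2)/(1-|\rho|)^2$, whatever $p$.

### 2.3 Minimax cost

A *procedure with $n$ runs* knows $\mu$ and evaluates $m$ exactly at $n$ points. Each point may depend on the previous results and on auxiliary randomness. Any estimator based on an i.i.d. input-output sample, including a random forest, is a special case.

The denominator of $S_U^\alpha$ must be kept away from zero, so we consider
$$\mathcal M_\alpha(\mu)=\{m:\ \mathbb EY^2\le1,\ O_\emptyset^\alpha\ge\varphi_\alpha/4\}.$$
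Let $n^\star_\alpha(p,\kappa,\varepsilon)$ be the smallest $n$ such that, for every $\mu$ satisfying Assumption 1, some procedure with $n$ runs achieves
$$\mathbb P\Big(\max_{U\subseteq[p]}|\hat S_U^\alpha-S_U^\alpha|\le\varepsilon\Big)\ge\frac34\qquad\text{for all }m\in\mathcal M_\alpha(\mu).$$

**Theorem 2.2.** *There are universal constants $c,C>0$, and constants $p_\alpha,\varepsilon_\alpha>0$ depending only on $\alpha$, such that for $p\ge p_\alpha$, $\kappa\ge2$ and $2^{-p}\le\varepsilon\le\varepsilon_\alpha$,*
$$c\,\min\{p,\sqrt{\kappa p}\,\ln(1/\varepsilon)\}\ \le\ \ln n^\star_\alpha(p,\kappa,\varepsilon)\ \le\ C\min\{p,\sqrt{\kappa p}\,\ln(1/\varepsilon)\}.$$
*The upper bound is reached by a non-sequential design. The lower bound holds already for estimating the single number $\max_{|U|=d}S_U^\alpha$, for a suitable $d\in[p/4,p/2]$.*

Thus, at a fixed small accuracy, the cost is subexponential in $p$ if and only if $\kappa=o(p)$.

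**Remark.** The theorem counts model runs, not arithmetic operations, and its constants are too large for it to be read as a practical recommendation. The upper bound holds for all $\kappa\ge1$, but we make no optimality claim for independent inputs.

## 3 Projected resampling designs

We draw one forest of trajectories. To project it on $U$, we cut each trajectory at the first step that resamples an input of $U$.

### 3.1 Estimation of conditional distribution functions

Fix $\delta\in(0,1/2]$ and put $D_v=\lceil\sqrt{\kappa v}\,\ln(2/\delta)\rceil$ for $v\in[p]$.

**Lemma 3.1.** *There is a polynomial $q_v(t)=\sum_{\ell=0}^{D_v}a_{v,\ell}t^\ell$ such that $q_v(1)=1$, $|q_v|\le\delta$ on $[0,1-1/(\kappa v)]$, and $\sum_\ell|a_{v,\ell}|\le11^{D_v}$.*

*Proof.* Let $\gamma=1/(\kappa v)$ and $D=D_v$, and let $\mathrm{Ch}_D$ be the Chebyshev polynomial of degree $D$. Take
$$q_v(t)=\mathrm{Ch}_D\big(2(1+\gamma)t-1\big)\big/\mathrm{Ch}_D(1+2\gamma).$$
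The numerator is bounded by 1 in absolute value on $[0,1-\gamma]$. The denominator is at least $\frac12(1+2\sqrt\gamma)^D\ge\frac12e^{D\sqrt\gamma}\ge1/\delta$.

Let $b_D$ be the sum of the absolute coefficients of the numerator. The Chebyshev recurrence gives $b_0=1$, $b_1\le5$ and $b_{D+1}\le10b_D+b_{D-1}$. Hence $b_D\le11^D$. □

**Algorithm 1: Projected resampling design**

1. Draw independent roots $X^1,\dots,X^N$ from $\mu$.
2. From each root, start $M$ conditionally independent trajectories of length $D_p$. Each step picks $j$ uniformly in $[p]$ and redraws input $j$ from its conditional law given the others.
3. Run the model at every visited point. Let $Y^{i,h,\ell}$ be the output after $\ell$ steps of trajectory $h$ from root $i$.
4. For $U\ne[p]$, let $v=p-|U|$. Let $I_U^{i,h,\ell}$ indicate that the first $\ell$ steps of this trajectory picked no input of $U$. Return
$$\hat F_U^i(y)=\frac1M\sum_{h=1}^M\sum_{\ell=0}^{D_v}a_{v,\ell}\Big(\frac pv\Big)^\ell I_U^{i,h,\ell}\,\mathbb I_{\{Y^{i,h,\ell}\le y\}}.$$
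For $U=[p]$, return $\hat F^i_U(y)=\mathbb I_{\{m(X^i)\le y\}}$.

Steps 1 to 3 depend neither on $U$ nor on $\alpha$. Write $F_U^i(y)$ for the value of $F_U(y)$ at the root $X^i$.

**Lemma 3.2.** *Let Assumption 1 hold. Set $W=\exp(5\sqrt{\kappa p}\,\ln(2/\delta))$ and $M=\lceil W^2/\delta^2\rceil$. Then for all $U$ and $y$,*
$$\mathbb E|\hat F_U^i(y)-F_U^i(y)|\le2\delta .$$

*Proof.* The case $U=[p]$ is trivial. Otherwise let $T=v^{-1}\sum_{j\notin U}E_j$. This operator is self-adjoint and nonnegative, and it is the identity on the range of $P_U$. If $P_Ug=0$, Assumption 1 gives
$$\langle g,Tg\rangle=\|g\|^2-\frac1v\sum_{j\notin U}\|g-E_jg\|^2\le\Big(1-\frac1{\kappa v}\Big)\|g\|^2 .$$
By the spectral theorem, $\|q_v(T)-P_U\|\le\delta$. The $E_j$ are not required to commute.

Let $g_y=\mathbb I_{\{m\le y\}}$. Summing over the inputs picked along a trajectory,
$$\mathbb E\big[I_U^{i,h,\ell}\,\mathbb I_{\{Y^{i,h,\ell}\le y\}}\mid X^i\big]=(v/p)^\ell\,(T^\ell g_y)(X^i).$$
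The conditional mean of $\hat F_U^i(y)$ is therefore $(q_v(T)g_y)(X^i)$, which is within $\delta$ of $F_U^i(y)$ in $L^2$.

The inner sum of each trajectory is at most $(11p/v)^{D_v}$ in absolute value. We have $D_v\le2\sqrt{\kappa v}\ln(2/\delta)$, the function $x\mapsto\sqrt x\ln(11/x)$ increases on $(0,1]$, and $2\ln11<5$. So this bound is at most $W$. The conditional variance of $\hat F_U^i(y)$ is then at most $W^2/M\le\delta^2$. □

### 3.2 QOSA index estimation

Given $\eta\in(0,1/2]$ and $\beta\in(0,1)$, take $R=1/\eta$, $\delta=\eta^2/16$ and $N=\lceil2\eta^{-4}\ln(2^{p+1}/(\delta\beta))\rceil$. Define
$$\hat O_U^\alpha=\frac1N\sum_{i=1}^N\int_{-R}^R\tau_\alpha(\hat F_U^i(y))\,dy,\qquad\hat S_U^\alpha=1-\hat O_U^\alpha/\hat O_\emptyset^\alpha,$$
with $\hat S_U^\alpha=0$ if the denominator vanishes.

**Theorem 3.3.** *Let Assumption 1 hold and let $\mathbb EY^2\le1$. Algorithm 1 uses at most $\exp(C\sqrt{\kappa p}\,\ln(1/\eta))\ln(e/\beta)$ runs, with $C$ universal. With probability at least $1-\beta$,*
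$$\sup_{\alpha\in(0,1)}\ \max_{U\subseteq[p]}|\hat O_U^\alpha-O_U^\alpha|\le\eta .$$

*Proof.* There are at most $NM(D_p+1)$ runs, which gives the first claim. By (2.1), (2.2) and Lemma 3.2,
$$|\mathbb E\hat O_U^\alpha-O_U^\alpha|\le4R\delta+1/(4R)=\eta/2 .$$
The estimator averages $N$ independent variables with values in $[0,R/2]$. By Hoeffding's inequality, it deviates from its mean by more than $\eta/4$ with probability at most $2e^{-N\eta^4/2}$.

Take a union bound over the $2^p$ groups and the multiples $\alpha$ of $\delta$ in $(0,1]$. The total probability is at most $\beta$. Finally, $\alpha\mapsto\hat O_U^\alpha-\mathbb E\hat O_U^\alpha$ is $4R$-Lipschitz, so passing to all levels adds at most $4R\delta=\eta/4$. □

*Proof of the upper bound in Theorem 2.2.* Let $\varepsilon\le\varphi_\alpha/16$, $\eta=\varepsilon^2$ and $\beta=1/4$. On the event of Theorem 3.3 we have $\hat O_\emptyset^\alpha\ge\varphi_\alpha/8$. Since $O_U^\alpha\le O_\emptyset^\alpha$,
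$$|\hat S_U^\alpha-S_U^\alpha|\le2\eta/\hat O_\emptyset^\alpha\le\varepsilon .$$
This gives the bound $C\sqrt{\kappa p}\ln(1/\varepsilon)$.

Alternatively, for each root and each $U$, draw $\lceil\delta^{-2}\rceil$ points from the law of $X$ given $X_U=X^i_U$. The empirical distribution function of their outputs satisfies the conclusion of Lemma 3.2, so the same accuracy is reached. This design has $2^pN\lceil\delta^{-2}\rceil\le e^{Cp}$ points when $\varepsilon\ge2^{-p}$. □

## 4 Lower bound for sequential designs

Throughout this section, $\kappa>1$ and $k$ is an integer with $1\le k\le p/2$. Put
$$\lambda=\sqrt{(\kappa-1)p},\qquad B=\lfloor p/(2k)\rfloor,\qquad d=kB .$$
Then $B\ge p/(4k)$ and $d\in[p/4,p/2]$.

Divide $2kB$ of the inputs into $2k$ blocks of size $B$. Let $\mathcal V$ be the family of $k$-element subsets of $[2k]$, and let $\nu=|\mathcal V|\ge2^k$. For $V\in\mathcal V$, let $U_V$ be the union of the blocks whose label is *not* in $V$. Thus $|U_V|=d$.

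### 4.1 Encoding a sign pattern in conditional variances

**Lemma 4.1.** *For every $\Lambda>0$ there are numbers $0\le G_{-1}<G_{1}\le1$, depending only on $k$ and $\Lambda$, with*
$$G_1-G_{-1}\ge\tfrac1{36}\exp(-28\sqrt{k/\Lambda})$$
*and the following property. For every $f:\mathcal V\to\{-1,1\}$, there are a unit vector $e$ and symmetric matrices $0\preceq H_b\preceq I$, $b\in[2k]$, such that*
$$e^\top\Big(I+\Lambda\sum_{b\in V}H_b\Big)^{-1}e=G_{f(V)}\qquad\text{for all }V\in\mathcal V .$$

*Proof.* **Construction.** Set $\omega_0=\omega_k=1$ and $\omega_i=(i(k-i))^{-1/2}$ for $0<i<k$. Let $w_i=\omega_i/\binom ki$.

Take a Euclidean space with orthonormal basis $(e_A)$, indexed by the sets $A\subseteq[2k]$ with $|A|<k$ and the sets $V\in\mathcal V$ with $f(V)=1$. Put $e_V=0$ when $f(V)=-1$, and let $e=e_\emptyset$. For $|A|=i<k$ and $b\notin A$, define
$$h_{A,b}=\sqrt{\tfrac12\min(w_i,w_{i+1})}\ \Big(\frac{e_A}{\sqrt{w_i}}-\frac{e_{A\cup\{b\}}}{\sqrt{w_{i+1}}}\Big),\qquad H_b=\sum_{A\not\ni b,\ |A|<k}h_{A,b}h_{A,b}^\top .$$
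For fixed $b$, these vectors have disjoint supports and norm at most 1. Hence $0\preceq H_b\preceq I$.

**Reduction to a path.** Fix $V$ and let $J=I+\Lambda\sum_{b\in V}H_b$. For $b\in V$, each $h_{A,b}$ either belongs to $\operatorname{span}\{e_{A'}:A'\subseteq V\}$ or is orthogonal to it. So $J$ preserves this space, and on it $J$ commutes with the permutations of $V$. The maximum in
$$e^\top J^{-1}e=\max_z\,(2e^\top z-z^\top Jz)$$
is therefore reached at a vector $z=\sum_{A\subseteq V}\sqrt{w_{|A|}}\,u_{|A|}\,e_A$, where we set $u_k=0$ if $f(V)=-1$.

Inside $V$ there are $\binom ki(k-i)=\binom k{i+1}(i+1)$ pairs $(A,b)$ with $|A|=i$ and $b\notin A$. Hence $e^\top z=u_0$ and
$$z^\top Jz=u^\top\Omega u:=\sum_{i=0}^k\omega_iu_i^2+\Lambda\sum_{i=0}^{k-1}c_i(u_{i+1}-u_i)^2,$$
where $c_i=\frac12\min\{(k-i)\omega_i,\ (i+1)\omega_{i+1}\}$.

Let $\Gamma=\Omega^{-1}$. Maximizing without and with the constraint $u_k=0$ gives, respectively,
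$$G_1=\Gamma_{00},\qquad G_{-1}=\Gamma_{00}-\Gamma_{0k}^2/\Gamma_{kk}.$$
Both lie in $[0,1]$ because $J\succeq I$.

**Size of the gap.** By convexity, $\sum_i\omega_i\le2+\int_0^k(x(k-x))^{-1/2}dx<6$. Moreover,
$$\sum_{i<k}\frac1{c_i}\le2\sum_{i<k}\Big(\sqrt{\frac k{k-i}}+\sqrt{\frac k{i+1}}\Big)\le8k .$$
We have $\Gamma_{kk}=\max_u(2u_k-u^\top\Omega u)$. This is at most 1 because $\omega_k=1$, and at least $1/6$ by taking $u$ constant.

Now let $u_i=\Gamma_{ik}$ and $\sigma_i=\sum_{l\le i}\omega_lu_l$, with $\sigma_{-1}=0$. Summing the equations $(\Omega u)_l=0$ over $l\le i$ gives
$$u_{i+1}=u_i+\sigma_i/(\Lambda c_i),\qquad i<k .$$
So all $u_i$ have the sign of $u_0$, and they are positive since $u_k>0$. For any $s>0$, it follows that
$$u_{i+1}+s\sigma_i\le\Big(1+\frac1{s\Lambda c_i}\Big)(u_i+s\sigma_i)\le\Big(1+\frac1{s\Lambda c_i}\Big)(1+s\omega_i)(u_i+s\sigma_{i-1}).$$
Iterating yields $u_k\le u_0\exp(6s+8k/(s\Lambda))$. With $s=\sqrt{k/\Lambda}$ we obtain $\Gamma_{0k}\ge\frac16\exp(-14\sqrt{k/\Lambda})$. Finally, $G_1-G_{-1}\ge\Gamma_{0k}^2$. □

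A constant gap is thus obtained with $\Lambda$ of order $k$. We now spread this interaction strength over the $B$ inputs of a block, so that each input is only weakly dependent on the others.

Take $\Lambda=(\kappa-1)B$ and write $\Delta=G_1-G_{-1}$. Since $\sqrt{k/\Lambda}\le2k/\lambda$,
$$\Delta\ge\tfrac1{36}\exp(-56k/\lambda).\tag{4.1}$$
Given $f$, set $L_j=((\kappa-1)H_b)^{1/2}$ if input $j$ is in block $b$, and $L_j=0$ if it is in no block. Define a Gaussian law and a linear form by
$$\mu_f(dx)\propto\exp\Big(-\frac12\sum_j|x_j|^2-\frac12\Big|\sum_jL_jx_j\Big|^2\Big)dx,\qquad g_f(x)=e^\top\sum_jL_jx_j .$$

**Lemma 4.2.** *The law $\mu_f$ satisfies Assumption 1. If $t_b$ is the number of inputs of block $b$ outside $U$, then*
$$\operatorname{Var}(g_f\mid X_U)=1-e^\top\Big(I+(\kappa-1)\sum_bt_bH_b\Big)^{-1}e .\tag{4.2}$$
*In particular, $\operatorname{Var}(g_f)\le1$ and $\operatorname{Var}(g_f\mid X_{U_V})=1-G_{f(V)}$.*

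*Proof.* With $L=(L_1,\dots,L_p)$, the precision matrix is $Q=I+L^\top L\succeq I$. Also $Q_{jj}=I+L_j^2\preceq\kappa I$. Thus Lemma 2.1 (ii) applies.

Let $K=(L_j)_{j\notin U}$. Given $X_U$, the remaining inputs have covariance $(I+K^\top K)^{-1}$. The identity $K(I+K^\top K)^{-1}K^\top=I-(I+KK^\top)^{-1}$ gives (4.2). □

### 4.2 Hiding one influential group

The procedure knows the input law, so this law must not single out a pattern. Let $\mathcal F=\{-1,1\}^{\mathcal V}$. Take independent vectors $X^f\sim\mu_f$ for $f\in\mathcal F$, and set $X_j=(X_j^f)_{f\in\mathcal F}$. We regard $g_f$ as a function of $X$ through $X^f$. The resulting law $\mu$ still has $Q\succeq I$ and $Q_{jj}\preceq\kappa I$, so it satisfies Assumption 1.

For an integer $r$, partition the input space into the dyadic cubes of side $2^{-r}$ contained in the box with sides $[-r,r)$, together with the complement of this box. Choose a point $x_C$ in each cell $C$. Let $\tilde g_f$ be $g_f$ clipped to $[-k,k]$. We use the deterministic models
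$$m(x)=\frac12\Big(\sum_{f\in\mathcal F}\xi_f\,\tilde g_f(x_C)+\zeta_C\Big),\qquad x\in C .\tag{4.3}$$

The coefficients are drawn from one of the priors $\Pi_0$ or $\Pi_V$, $V\in\mathcal V$. Under each prior they are independent centered Gaussian variables, with $\operatorname{Var}(\zeta_C)=1$ and
$$\operatorname{Var}(\xi_f)=2^{-\nu}\ \text{ under }\Pi_0,\qquad\operatorname{Var}(\xi_f)=2^{-\nu}(1+f(V))\ \text{ under }\Pi_V .$$
The functions $f\mapsto f(V)$, $V\in\mathcal V$, are orthonormal for the uniform law on $\mathcal F$.

Write $\theta=\max_{|U|=d}S_U^\alpha$. The next two lemmas show that $\theta$ separates the priors, while a small number of runs does not.

**Lemma 4.3.** *Let $\lambda\ge10^3$ and let $k$ exceed a constant depending only on $\alpha$. There are numbers $\theta_0,\theta_1$ with $\theta_1-\theta_0\ge\Delta/8$ such that, for all large $r$:*

- *with $\Pi_0$-probability at least $0.99$, $m\in\mathcal M_\alpha(\mu)$ and $|\theta-\theta_0|<\Delta/32$;*
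- *for each $V$, with $\Pi_V$-probability at least $0.99$, $m\in\mathcal M_\alpha(\mu)$ and $|\theta-\theta_1|<\Delta/32$.*

*Proof.* By (4.1), $\Delta\ge e^{-k/10}/36$. So $\nu^{-1/2}=o(\Delta)$ as $k\to\infty$, uniformly in the other parameters.

**A Gaussian output.** First consider $Y_\xi=\frac12(\sum_f\xi_fg_f(X)+Z)$, with $Z$ an independent standard normal variable. Put
$$v_\xi(U)=1+\sum_f\xi_f^2\operatorname{Var}(g_f\mid X_U).$$
For this output,
$$O_U^\alpha=\tfrac12\varphi_\alpha\sqrt{v_\xi(U)},\qquad S_U^\alpha=1-\sqrt{v_\xi(U)/v_\xi(\emptyset)} .$$

The right side of (4.2) is a concave, coordinatewise nondecreasing function of $t\in[0,B]^{2k}$. If $|U|=d$, then $\sum_bt_b\ge kB$. The extreme points of $\{t\in[0,B]^{2k}:\sum_bt_b=kB\}$ are the vectors $B\,\mathbb I_V$ with $V\in\mathcal V$. Hence the minimum of $v_\xi$ over groups of size $d$ is reached at one of the $U_V$.

With $\bar v=1-(G_1+G_{-1})/2$, Lemma 4.2 gives
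$$v_\xi(U_{V'})=1+\sum_f\xi_f^2\big(\bar v-\tfrac\Delta2f(V')\big).$$
Its mean is $1+\bar v$ under $\Pi_0$, and $1+\bar v-\frac\Delta2\mathbb I_{\{V'=V\}}$ under $\Pi_V$.

The mean of $v_\xi(\emptyset)$ is $1+\bar s$ under $\Pi_0$ and $1+\bar s+s_V$ under $\Pi_V$, where
$$\bar s=2^{-\nu}\sum_f\operatorname{Var}(g_f),\qquad s_V=2^{-\nu}\sum_ff(V)\operatorname{Var}(g_f).$$
In the construction of Lemma 4.1, relabeling $[2k]$ permutes the patterns $f$ and leaves $\operatorname{Var}(g_f)$ unchanged. So $s_V$ does not depend on $V$. Bessel's inequality then gives $|s_V|\le\nu^{-1/2}$.

Under every prior, $|\xi|^2$ has mean 1. Each of the $\nu+2$ variables $|\xi|^2$, $v_\xi(\emptyset)$ and $v_\xi(U_{V'})$ has variance at most $8\cdot2^{-\nu}$. By Chebyshev's inequality, they are all within $\nu^{-1/2}$ of their means with probability at least $1-8\nu(\nu+2)2^{-\nu}$.

On this event, $|\xi|^2\le2$, $\mathbb EY_\xi^2\le3/4$ and $O_\emptyset^\alpha\ge\varphi_\alpha/2$. Moreover, $\theta$ is within $O(\nu^{-1/2})=o(\Delta)$ of
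$$\theta_0=1-\sqrt{\frac{1+\bar v}{1+\bar s}}\ \ \text{under }\Pi_0,\qquad\theta_1=1-\sqrt{\frac{1+\bar v-\Delta/2}{1+\bar s}}\ \ \text{under }\Pi_V .$$
Since $\bar v,\bar s\le1$, we have $\theta_1-\theta_0\ge\Delta/8$.

**Passage to (4.3).** Let $\tilde Y_\xi$ be $Y_\xi$ with each $g_f$ replaced by $\tilde g_f$. The variables $g_f-\tilde g_f$ are independent and centered. On the event above,
$$\mathbb E(Y_\xi-\tilde Y_\xi)^2\le\mathbb E(|Z|-k)_+^2\le e^{-k^2/2}.$$
So clipping changes the second moment, $O_\emptyset^\alpha$ and $\theta$ by $o(\Delta)$.

Finally, fix $k$ large and let $r\to\infty$. By Lemma A.1, for each $\xi$, the second moment of $m(X)$ and its quantities $O_U^\alpha$, $U\ne[p]$, converge in probability to those of $\tilde Y_\xi$. There are finitely many groups and priors, so integrating over $\xi$ concludes the proof. □

For a given procedure, let $\mathbb P_0$ and $\mathbb P_V$ be the joint laws of its auxiliary randomness and its observations when $m$ is drawn from $\Pi_0$ and $\Pi_V$. Let KL denote the Kullback–Leibler divergence.

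**Lemma 4.4.** *For any procedure with $n$ runs, and any $r$ giving at least $n$ cells,*
$$\frac1\nu\sum_{V\in\mathcal V}\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_V)\le\frac32\,n^3k^4\nu^{-1/2}.$$

*Proof.* Condition on the auxiliary randomness. A second run in the same cell brings no information, so we may assume that $n$ distinct cells are visited.

The values of $2m$ on the cells form a centered Gaussian vector. Its covariance is $I+K_0$ under $\Pi_0$ and $I+K_0+K_V$ under $\Pi_V$, where
$$K_0(C,C')=2^{-\nu}\sum_f\tilde g_f(x_C)\tilde g_f(x_{C'}),\qquad K_V(C,C')=2^{-\nu}\sum_ff(V)\tilde g_f(x_C)\tilde g_f(x_{C'}).$$
Both covariances dominate $I$. We have $|K_0(C,C')|\le k^2$, and Bessel's inequality gives $\sum_VK_V(C,C')^2\le k^4$.

The vector $y\in\mathbb R^n$ of observed values of $2m$ determines the visited cells. Let $\Sigma_0(y)$ and $\Sigma_V(y)$ be the covariances restricted to these cells. Multiplying the successive conditional densities shows that the density of $y$ under $\mathbb P_0$ is the $\mathcal N(0,\Sigma_0(y))$ density evaluated at $y$. The same holds under $\mathbb P_V$ with $\Sigma_V(y)$. Since both matrices dominate $I$,
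$$\ln\frac{d\mathbb P_0}{d\mathbb P_V}(y)=\frac12\Big(\ln\frac{\det\Sigma_V}{\det\Sigma_0}+y^\top(\Sigma_V^{-1}-\Sigma_0^{-1})y\Big)\le\frac{n+|y|^2}2\,\|\Sigma_V-\Sigma_0\|_{\rm op}.$$
Bounding the operator norm by the Frobenius norm gives, for every $y$,
$$\frac1\nu\sum_V\|\Sigma_V(y)-\Sigma_0(y)\|_{\rm op}\le nk^2\nu^{-1/2}.$$

Under $\mathbb P_0$, the variable $y^\top\Sigma_0(y)^{-1}y$ is the sum of the $n$ squared standardized innovations, so its mean is $n$. As $\|\Sigma_0(y)\|_{\rm op}\le1+nk^2$, we get $\mathbb E_0|y|^2\le n(1+nk^2)$. Combining these bounds proves the lemma. □

**Theorem 4.5.** *There are a universal $c>0$ and a constant $p_\alpha$ with the following property. Let $p\ge p_\alpha$, $(\kappa-1)p\ge p_\alpha$ and $0<\varepsilon\le10^{-7}$. There exist $d\in[p/4,p/2]$ and a Gaussian law $\mu$ satisfying Assumption 1 such that, if a procedure with $n$ runs estimates $\max_{|U|=d}S_U^\alpha$ within $\varepsilon$ with probability at least $3/4$ for every $m\in\mathcal M_\alpha(\mu)$, then*
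$$\ln n\ge c\,\min\{p,\ \sqrt{(\kappa-1)p}\,\ln(1/\varepsilon)\}.$$

*Proof.* Take $k=\lfloor\min\{p/2,\ \lambda\ln(1/\varepsilon)/112\}\rfloor$. If $p_\alpha$ is large, so are $k$ and $\lambda$, and Lemma 4.3 applies. By (4.1), $\Delta\ge\sqrt\varepsilon/36\ge32\varepsilon$.

Take $r$ large and compare the estimate with $(\theta_0+\theta_1)/2$. This test distinguishes $\Pi_0$ from $\Pi_V$, and is correct with probability at least $0.99\times0.75>0.7$ under each. So the total variation distance between $\mathbb P_0$ and each $\mathbb P_V$ is at least $0.4$. Pinsker's inequality gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_V)\ge0.32$.

Lemma 4.4 now yields $n^3\ge2^{k/2}/(5k^4)$. Hence $n\ge2^{k/7}$ for large $k$. □

For $\kappa\ge2$ we have $\kappa-1\ge\kappa/2$. This completes the proof of Theorem 2.2.

**Remark.** The inputs of the hard law are Gaussian vectors of very large dimension. The indices, Assumption 1 and the cost are unchanged by a bimeasurable recoding of each input. So the bound also holds for scalar inputs that are uniform on $[0,1]$ and have a positive, but irregular, joint density. We do not claim it for scalar jointly Gaussian inputs.

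## 5 An approximate decomposition of QOSA indices

Every set function can be written as $U\mapsto\sum_{A\subseteq U}c_A$. We say that it has *order at most $D$* if $c_A=0$ for $|A|>D$. Equivalently, it is a polynomial of degree at most $D$ in the indicator vector of $U$.

For closed Sobol' indices with independent inputs, the $c_A$ are the normalized ANOVA variances. No such description is available for QOSA indices. They are nevertheless uniformly close to a set function of low order, with signed coefficients.

**Theorem 5.1.** *(i) Let Assumption 1 hold, and let $m\in\mathcal M_\alpha(\mu)$ and $\varepsilon\in(0,1)$. Then $U\mapsto S_U^\alpha$ is uniformly within $\varepsilon$ of a set function of order at most $C_{\alpha,\varepsilon}\sqrt{\kappa p}$, where $C_{\alpha,\varepsilon}$ depends only on $\alpha$ and $\varepsilon$.*

*(ii) There is a universal $\varepsilon_1>0$ such that, for all $p\ge2$ and $\kappa\ge2$, some linear Gaussian model satisfying these hypotheses requires order at least $\frac14\min\{p,\sqrt{\kappa p}\}$ at accuracy $\varepsilon_1$.*

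*Proof.* (i) It suffices to approximate $O_U^\alpha$ within $\eta=\varepsilon\varphi_\alpha/4$. Let $u$ be the indicator vector of $U$. With $q_p$ from Lemma 3.1, define
$$\tilde P(u)=q_p\Big(I-\frac1p\sum_j(1-u_j)(I-E_j)\Big).$$
This is a polynomial of degree at most $D_p$ in $u$, with operator coefficients. The spectral argument of Lemma 3.2 gives $\|\tilde P(u)-P_U\|\le\delta$ and $\|\tilde P(u)\|\le1$.

Let $M_y$ be the operator of multiplication by $\mathbb I_{\{m\le y\}}$. Functions of $X_U$ factor out of $P_U$, so by induction
$$F_U(y)^\ell=(P_UM_y)^\ell\,\mathbf 1 .$$
This identity turns the nonlinearity into a product of contractions of $L^2(\mu)$. Replacing the factors one at a time gives
$$\big|\mathbb E[F_U(y)^\ell]-\langle\mathbf 1,(\tilde P(u)M_y)^\ell\,\mathbf 1\rangle\big|\le\ell\delta .$$
The second term is a polynomial of degree at most $\ell D_p$ in $u$.

The Bernstein polynomial of degree $K$ of $\tau_\alpha$ has error at most $1/(2\sqrt K)$ on $[0,1]$. Its absolute monomial coefficients sum to at most $3^K$. Insert both approximations in (2.1), integrate over $[-R,R]$, and use (2.2). We obtain a polynomial of degree at most $KD_p$ in $u$, with error at most
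$$\frac1{4R}+2R\Big(\frac1{2\sqrt K}+K3^K\delta\Big).$$
This is at most $\eta$ for $R=1/\eta$, $K=\lceil4\eta^{-4}\rceil$ and $\delta=\eta^2/(8K3^K)$.

(ii) Use Section 4.1 with $k=\lfloor\min\{p/2,\lambda\}\rfloor\ge\frac14\min\{p,\sqrt{\kappa p}\}$. By (4.1), $\Delta\ge e^{-56}/36$. For $z\in\{0,1\}^k$, let $V(z)=\{2i-z_i:i\in[k]\}$. Choose $f$ with $f(V(z))=(-1)^{z_1+\dots+z_k}$.

Take the input law $\mu_f$ and the standard normal output $Y=g_f/\sqrt{\operatorname{Var}(g_f)}$. By Lemma 4.2,
$$S^\alpha_{U_{V(z)}}=1-\sqrt{(1-G_{f(V(z))})/\operatorname{Var}(g_f)}=a+a'(-1)^{z_1+\dots+z_k}$$
for some $a$ and some $a'\ge\Delta/4$.

The indicator vector of $U_{V(z)}$ is affine in $z$. A set function of order less than $k$ therefore restricts to a polynomial of degree less than $k$ in $z$. Such a polynomial is orthogonal to $(-1)^{z_1+\dots+z_k}$, so its uniform error is at least $a'$. Any $\varepsilon_1<e^{-56}/144$ is suitable. □

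## References

Amit, Y. (1996). Convergence properties of the Gibbs sampler for perturbations of Gaussians. *The Annals of Statistics*, 24(1):122–140.

Belovs, A. (2012). Span programs for functions with constant-sized 1-certificates. In *Proceedings of STOC 2012*.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proceedings of STOC 1994*.

Chen, X. and Patel, S. (2023). New lower bounds for adaptive tolerant junta testing. In *Proceedings of FOCS 2023*.

Chen, X., Patel, S., and Servedio, R. A. (2025). A mysterious connection between tolerant junta testing and agnostically learning conjunctions. arXiv:2504.16065.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *The Annals of Statistics*, 9(3):586–596.

Elie-Dit-Cosaque, K. and Maume-Deschamps, V. (2024). Random forest based quantile-oriented sensitivity analysis indices estimation. *Computational Statistics*.

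Fort, J.-C., Klein, T., and Rachdi, N. (2016). New sensitivity analysis subordinated to a contrast. *Communications in Statistics – Theory and Methods*, 45(15):4349–4364.

Golub, G. H. and Varga, R. S. (1961). Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numerische Mathematik*, 3:147–168.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Linial, N. and Nisan, N. (1990). Approximate inclusion-exclusion. *Combinatorica*, 10(4):349–365.

Maume-Deschamps, V. and Niang, I. (2018). Estimation of quantile oriented sensitivity indices. *Statistics & Probability Letters*, 134:122–127.

Nadimpalli, S. and Patel, S. (2024). Optimal non-adaptive tolerant junta testing via local estimators. arXiv:2404.13502.

Owen, A. B. (2013). Variance components and generalized Sobol' indices. *SIAM/ASA Journal on Uncertainty Quantification*, 1(1):19–41.

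Saltelli, A. (2002). Making best use of model evaluations to compute sensitivity indices. *Computer Physics Communications*, 145(2):280–297.

Tal, A. and Yuan, W. (2026). Quantum advantage in tolerant junta testing. arXiv:2606.23194.

Wang, R., Maume-Deschamps, V., and Prieur, C. (2024). Quantile oriented sensitivity analysis with random forest based on pinball loss. Preprint.

## A Technical results

We first check the two examples of Section 2.2, then justify the discretization used in Section 4.2.

*Proof of Lemma 2.1.* (i) Mark with a 0 the norms and projections associated with the product measure. Conditional expectations are best $L^2$ approximations. Together with the Efron–Stein inequality, this gives
$$\|g-P_Ug\|^2\le\kappa a\|g-P_U^0g\|_0^2\le\kappa a\sum_{j\notin U}\|g-E_j^0g\|_0^2\le\kappa a\sum_{j\notin U}\|g-E_jg\|_0^2\le\kappa\sum_{j\notin U}\|g-E_jg\|^2 .$$

(ii) Given $X_U$, the other inputs are Gaussian. Their precision matrix is a principal submatrix of $Q$ and satisfies the same hypothesis. It therefore suffices to treat $U=\emptyset$ and a centered law.

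For a linear function $g=a^\top X$,
$$\sum_j\|g-E_jg\|^2=a^\top(Q^\circ)^{-1}a\ge\kappa^{-1}a^\top Q^{-1}a=\kappa^{-1}\|g\|^2 .$$
Let $\mathsf e_j$ be the restriction of $E_j$ to the space of linear functions. The Wiener chaos of order $\ell\ge1$ is the $\ell$-th symmetric tensor power of this space, and $E_j$ acts on it as $\mathsf e_j^{\otimes\ell}$ (Janson (1997), Chapter 4). Since $\mathsf e_j^{\otimes\ell}\preceq\mathsf e_j\otimes I^{\otimes(\ell-1)}$,
$$\sum_j(I-\mathsf e_j^{\otimes\ell})\succeq\Big(\sum_j(I-\mathsf e_j)\Big)\otimes I^{\otimes(\ell-1)}\succeq\kappa^{-1}I .$$
Summing over the chaoses gives the result. □

**Lemma A.1.** *Let $X$ have a Lebesgue density, and let $s$ be bounded and continuous. On the partition of Section 4.2, set $m_r(x)=\frac12(s(x_C)+\zeta_C)$ for $x\in C$, with independent standard normal $\zeta_C$. Let $\tilde Y=\frac12(s(X)+Z)$, with $Z$ standard normal and independent of $X$. As $r\to\infty$, the second moment of $m_r(X)$ and its quantities $O_U^\alpha$, $U\ne[p]$, converge to those of $\tilde Y$, in probability with respect to $\zeta$.*

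*Proof.* Let $s_r(x)=s(x_C)$ for $x\in C$, and let $Y_r=\frac12(s_r(X)+Z)$. By dominated convergence, $Y_r\to\tilde Y$ in $L^2$. It remains to compare $m_r(X)$ with $Y_r$.

For fixed $\zeta$, the conditional distribution function of $m_r(X)$ given $X_U$ is
$$F^\zeta(y)=\sum_C\mathbb P(X\in C\mid X_U)\,\mathbb I_{\{s(x_C)+\zeta_C\le2y\}} .$$
Its mean over $\zeta$ is the conditional distribution function $F_r(y)$ of $Y_r$. Its variance over $\zeta$ is at most $\sum_C\mathbb P(X\in C\mid X_U)^2$.

The expectation $\rho_r$ of this sum is the probability that two copies of $X$, conditionally independent given $X_U$, fall in the same cell. These copies are almost surely distinct because $U\ne[p]$. Hence $\rho_r\to0$. Moreover,
$$\mathbb E|F^\zeta(y)-F_r(y)|\le\min\{\sqrt{\rho_r},\ 2\,\mathbb P(\|s\|_\infty+|Z|\ge2|y|)\}.$$
The integral of the right side over $y$ tends to zero. By (2.1), this proves the claim for $O_U^\alpha$.

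Finally, the second moment of $m_r(X)$ is $\frac14\sum_C\mu(C)(s(x_C)+\zeta_C)^2$. Its mean over $\zeta$ is $\mathbb EY_r^2$, and its variance is $O(\sum_C\mu(C)^2)$, which tends to zero. □
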